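\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}^*}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Velocity-free Nash Equilibrium Seeking for Games in Second-order Systems with the Fewest Position Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which position measurements second-order players need in order to reach a Nash equilibrium and come to rest. No velocity is measured, the masses are unknown, and each player observes its own partial gradient at the current action profile. For a game that has an equilibrium and a continuous monotone pseudo-gradient, it is proven that the task is solvable if and only if the equilibrium set contains no line along which all measured positions are constant. In particular, no position sensor is needed if the equilibrium is unique. Two strategies are constructed, and neither uses a Lipschitz or monotonicity constant. The first covers every solvable case, with a constant bias that may have to be chosen according to the game when the equilibrium set is unbounded. The second is time-invariant, has two states per player and uses the gradient alone, under a weighted restricted strong monotonicity condition. For globally Lipschitz pseudo-gradients, both strategies are extended to strongly connected digraphs on which the gradients are computed from estimates. In that setting, it is necessary and sufficient that the players' linear position sensors jointly determine the action profile. All convergence results are global and asymptotic, and assume exact measurements.
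\end{abstract}

\section{INTRODUCTION}

Force-actuated players must both locate a Nash equilibrium and stop there. Strategies for such players were developed for multi-integrators with disturbances in \cite{Romano}, for generalized games in \cite{Bianchi}, and for bounded inputs and digraphs, with adaptive gains, in \cite{YeDingXu}. Gradients measured in real time were treated in \cite{Tang}, and a recent design without communication is given in \cite{Wen}. These works feed back the players' states and assume a strongly monotone, Lipschitz pseudo-gradient.

The closest work to ours is that of Ye, Yin and Yin \cite{YYY}, who removed the velocity measurements by means of an observer or a filter driven by each player's position. Their four theorems assume unit masses, strong monotonicity and a bounded Jacobian, and the distributed ones assume an undirected graph. The gains must exceed thresholds that depend on the game and on the graph. \textbf{This leaves open whether the position measurements are needed at all, and for which games velocity-free seeking is possible.}

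Related work does not settle these questions. Merely monotone games were solved by passivity-based compensation in \cite{Gadjov,LiPavel} and by regularization in \cite{Ding}, for players that assign the rate of their actions directly. Such an algorithm can generate a reference for a second-order player, but tracking the reference again calls for the player's position. The second-order flows of \cite{BCN,BHN} find zeros of continuous monotone operators, but they contain a viscous term, that is, velocity feedback. Extremum seeking with a lead compensator steers force-actuated vehicles without position measurements \cite{Zhang,Source}, but those results concern a single scalar field rather than a game.

The contributions of this paper are the following.
\begin{enumerate}
\item For continuous monotone games that have an equilibrium, we characterize the sets of position sensors that permit velocity-free seeking from measured gradients (Theorem \ref{th1}). The least number of sensors is the dimension of the lineality space of the equilibrium set. With the measurements used in \cite[Theorems 1--2]{YYY}, one fixed strategy works for all such games and all masses. To our knowledge, both the characterization and the convergence without position or velocity feedback in general monotone games are new.
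\item Under a condition weaker than strong monotonicity, we give a time-invariant strategy with two states per player and nothing to tune (Theorem \ref{th2}). It has the order of the observer-based strategy of \cite{YYY}, but needs no position, no mass and no Lipschitz condition.
\item For globally Lipschitz pseudo-gradients, we extend both strategies to strongly connected digraphs and to arbitrary linear position sensors that jointly determine the action profile, a condition that is also necessary (Theorems \ref{th3}--\ref{th4}). This covers every game and graph of \cite[Theorems 3--4]{YYY}, without gain conditions.
\end{enumerate}

Several ingredients are borrowed. Damping through the derivative of the gradient is the idea of \cite{Alvarez}, and filtered derivatives were used for learning in games in \cite{Shamma}. The compensator that handles mere monotonicity is that of \cite{Gadjov,LiPavel}. Selection of a solution by a slowly vanishing convex term is classical \cite{Attouch}. Gains driven by a squared output come from high-gain adaptive control \cite{Willems}; see \cite{Hsieh} for individually adapted step sizes in games. The new difficulty is that the initial momentum is never observed. It must be cancelled through a gradient that may be purely rotational, may vanish on an unbounded set, or may grow arbitrarily fast.

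Section \ref{sec2} states the problem, and Section \ref{sec3} presents the two strategies and the sensor condition. Section \ref{sec4} treats networks, Section \ref{sec5} gives examples, and Section \ref{sec6} concludes.

\section{Problem Formulation}\label{sec2}

\begin{Problem}
Each player $i\in\mathcal V=\{1,\dots,N\}$ has a cost $f_i(x)$, where $x=[x_1,\dots,x_N]^T\in\R^N$, and obeys
\begin{equation}\label{plant}
\dot x_i=v_i,\qquad M_i\dot v_i=u_i,
\end{equation}
with an unknown mass $M_i>0$. Player $i$ observes $\PP_i(x(t))$, where $\PP_i=\partial f_i/\partial x_i$. The players in a given, possibly empty, set $\mathcal S\subseteq\mathcal V$ also measure their own positions. \textbf{Nothing else is measured.} The inputs are to be designed so that
\begin{equation}\label{goal}
\lim_{t\to\infty}x(t)\in\XX,\qquad \lim_{t\to\infty}v(t)=0,
\end{equation}
where $\XX$ is the set of Nash equilibria, i.e., of profiles $x^*$ with $f_i(x^*)\le f_i(x_i,x^*_{-i})$ for all $i$ and $x_i$.
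\end{Problem}

A \emph{strategy} is a causal rule that produces the inputs from time and the measurements. It \emph{achieves Nash equilibrium seeking} if, for all initial positions and velocities, the closed loop has a solution, and every maximal solution exists for all future time and satisfies \eqref{goal}. Our impossibility statements apply even to strategies that pool all measurements and know the game and the masses.

\begin{Assumption}\label{A1}
The pseudo-gradient $\PP=[\PP_1,\dots,\PP_N]^T$ exists and is continuous on $\R^N$.
\end{Assumption}

Each theorem uses one of the next two assumptions.

\begin{Assumption}\label{A2}
$\XX\neq\emptyset$, and $(x-x')^T(\PP(x)-\PP(x'))\ge0$ for all $x,x'\in\R^N$.
\end{Assumption}

\begin{Assumption}\label{A3}
There are $x^*\in\R^N$ and $m,\alpha_1,\dots,\alpha_N>0$ such that $\sum_i\alpha_i(x_i-x_i^*)\PP_i(x)\ge m\|x-x^*\|^2$ for all $x\in\R^N$.
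\end{Assumption}

\begin{Remark}
The hypotheses of \cite{YYY} imply all three assumptions. Under Assumptions \ref{A1}--\ref{A2}, each $f_i$ is convex in $x_i$, so $\XX$ is the zero set of a continuous monotone map and is closed and convex. Assumption \ref{A3} does not require monotonicity. Applied along the coordinate lines through $x^*$, it shows that $x^*$ is an equilibrium. It is the only one, because every equilibrium is a zero of $\PP$.
\end{Remark}

A symbol without its player index denotes the stacked vector, and $M=\diag(M_i)$. Our closed loops have continuous right-hand sides. Hence solutions exist, and each proof concerns an arbitrary maximal solution on an interval $[t_0,T)$. The letter $C$ denotes a constant that may depend on the solution but not on $t$, and $\beta$ denotes a nonnegative function in $L^1[t_0,T)$. Both may change from line to line. We use the following consequence of variation of constants: if $a\ge0$, $\int^\infty a=\infty$ and $b(t)\to0$, then
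\begin{equation}\label{fact}
\dot\varphi\le-a(t)(\varphi-b(t))+\beta\quad\Longrightarrow\quad\limsup_{t\to\infty}\varphi(t)\le0.
\end{equation}

\section{Main results}\label{sec3}

In both strategies, player $i$ passes a signal $s_i$ through the adaptive filter
\begin{equation}\label{filter}
\dot y_i=\rho_i^2(s_i-y_i),\qquad \dot\rho_i=s_i^2,\qquad \rho_i(t_0)>0.
\end{equation}
The next lemma bounds the effect of the filter lag for every input. It takes the place of a Lipschitz condition.

\begin{Lemma}\label{L1}
Let $s_i$ be continuous on $[t_0,T)$, and put $e_i=y_i/\rho_i^2$ and $\delta_i=2\dot\rho_iy_i/\rho_i^3$. Then $|y_i(t)|\le|y_i(t_0)|+\max_{[t_0,t]}|s_i|$, and
\begin{equation}\label{edot}
\dot e_i=s_i-y_i-\delta_i,\qquad \frac{d}{dt}\frac{y_i^2}{\rho_i^2}\le s_i^2-y_i^2 .
\end{equation}
Moreover, $e_i$ is bounded, and $s_ie_i$, $e_i^2$ and $\delta_i$ are in $L^1[t_0,T)$. If $T=\infty$, then $e_i\to0$. If also $s_i\to0$, then $y_i\to0$. If in addition $s_i$ is locally Lipschitz and $\dot s_i\to0$ outside a null set, then $\dot y_i\to0$.
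\end{Lemma}

\begin{proof}
Drop the index. The bound on $|y|$ and the formula for $\dot e$ follow directly from \eqref{filter}. Since $2y\dot y\le\rho^2(s^2-y^2)$ and $\rho$ is nondecreasing, we obtain the inequality in \eqref{edot} and
\[
\frac{d}{dt}e^2\le\frac{s^2-y^2}{\rho^2}.
\]
Now $\int s^2/\rho^2\le1/\rho(t_0)$. Therefore $e$ is bounded and $y^2/\rho^2\in L^1$, which gives $e^2\in L^1$ and $|se|\le(s^2+y^2)/(2\rho^2)\in L^1$. Integrating the inequality in \eqref{edot} gives $y^2/\rho^2\le C\rho$, so $|\delta|\le C\dot\rho\rho^{-3/2}\in L^1$.

Let $T=\infty$. The integrable function $e^2$ has a limit, because its derivative is bounded above by an integrable function. Thus $e\to0$. The last two claims follow by applying \eqref{fact} to $\pm y$ and to $\pm\dot y$, using $\ddot y=-\rho^2\big((1-2s^2/\rho^3)\dot y-\dot s\big)$.
\end{proof}

\subsection{A clock-based Nash equilibrium seeking strategy}

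For a bias $c\in\R^N$, define the convex function
\begin{equation}\label{hdef}
h(x)=c^Tx+\sum_{i\in\mathcal S}\sqrt{1+x_i^2},
\end{equation}
and let $\XX_h$ be the set of its minimizers over $\XX$. The gradient $\nabla h$ is bounded and Lipschitz. Its $i$th entry $\nabla_ih$ is available to player $i$: it depends only on $x_i$, and it equals $c_i$ for $i\notin\mathcal S$. The input of player $i$ is given by \eqref{filter} and
\begin{equation}\label{law1}
u_i=-2\dot y_i+\dot w_i-\frac{s_i}{\tau_i},\qquad \dot w_i=s_i-w_i,\qquad \dot\tau_i=1,\qquad\tau_i(t_0)>1,
\end{equation}
with
\begin{equation}\label{sig1}
s_i=\PP_i(x)+\frac{\nabla_ih(x)}{\ln\tau_i}.
\end{equation}

\begin{Remark}
In $u_i$, the symbols $\dot y_i$ and $\dot w_i$ stand for the right-hand sides of their equations, so no measurement is differentiated. The clocks $\tau_i$ may have different offsets. The terms $\dot y_i$ and $\dot w_i$ imitate compensated first-order gradient play, up to an unknown momentum offset, which the term $s_i/\tau_i$ removes. The weight $1/\ln\tau_i$ tends to zero, so that the limit is an exact equilibrium. Since $\int^\infty dt/(t\ln t)=\infty$, this weight can still cancel any drift inside $\XX$.
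\end{Remark}

With the network case in mind, we first allow an error in \eqref{sig1}. Shift time so that $t=\min_i\tau_i$; then $t_0>1$. Put $\theta=1/\ln t$ and $\Theta=\diag(1/\ln\tau_i)$, so that $\|\Theta\|\le\theta$ and $\|\Theta-\theta I\|\le C/t$.

\begin{Lemma}\label{L2}
Let Assumptions \ref{A1}--\ref{A2} hold, and let $\XX_h$ be nonempty and bounded. Consider \eqref{plant}, \eqref{filter}, \eqref{law1} on $[t_0,T)$ with $s=\PP(x)+\Theta\nabla h(x)+\Delta$, where $\Delta(t)$ is continuous. Put $p=Mv+2y-w$.
\begin{enumerate}
\item[(i)] $\|x(t)\|+\|w(t)\|+\|p(t)\|\le C\,t\ln t\,\big(1+\max_{[t_0,t]}\|\Delta\|\big)$.
\item[(ii)] If $T=\infty$ and $\Delta=o(\theta)$, then $\dist(x,\XX_h)$, $v$, $w$, $y$ and $s$ tend to zero.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: the momentum offset.} Let $\xi=Mx-2e+w$. By \eqref{law1} and \eqref{edot},
\[
\dot p_i=-\frac{s_i}{\tau_i},\qquad \dot\xi_i=p_i-s_i+2\delta_i,\qquad \frac{d}{dt}(\tau_ip_i-\xi_i)=-2\delta_i.
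\]
Hence $\tau_ip_i-\xi_i$ is bounded. As $\tau_i\ge t$,
\begin{equation}\label{pb}
\|M^{-1/2}p\|\le(\|M^{-1/2}\xi\|+C)/t.
\end{equation}

\emph{Step 2: comparison with a monotone flow.} Let $X=(X_1,X_2)=(M^{-1/2}\xi,-M^{-1/2}w)$ and $E=[M^{-1/2}\ \ M^{-1/2}]$, so that $EX=x-2M^{-1}e$. For $Y=(Y_1,Y_2)\in\R^{2N}$, define
\[
\mathcal A(Y)=E^T\PP(EY)+(0,Y_2),\qquad \hat h(Y)=h(EY).
\]
The map $\mathcal A$ is continuous and monotone, and its zero set is $Z=M^{1/2}\XX\times\{0\}$. Thus $\dot Y=-\mathcal A(Y)$ defines a forward flow $\Phi_t$ that does not increase distances. Let $\Omega=M^{1/2}\XX_h\times\{0\}$, which is a compact convex subset of $Z$. Let $Q$ be the projection of $X$ onto $\Omega$, let $D=\|X-Q\|$, and let $n=(X-Q)/D$ when $D>0$. Then
\[
\dot X=-E^T\PP(x)-(0,X_2)-\theta\nabla\hat h(X)+R,
\]
where $R=(M^{-1/2}(p+2\delta),0)-E^T\big(\Theta\nabla h(x)-\theta\nabla h(EX)+\Delta\big)$. By \eqref{pb} and $\|X_1\|\le D+C$,
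\begin{equation}\label{Rb}
\|R\|\le D/t+C\varepsilon+\beta,\qquad \varepsilon:=1/t+\theta\|e\|+\|\Delta\|.
\end{equation}
Monotonicity of $\PP$ gives
\[
-(EX-EY)^T(\PP(x)-\PP(EY))\le2e^TM^{-1}(\PP(x)-\PP(EY)).
\]
Moreover, $|e^TM^{-1}\PP(x)|\le\beta+C\varepsilon$, because $s_ie_i\in L^1$ and $e$ is bounded. Therefore, with $C$ and $\beta$ independent of $Y$,
\begin{equation}\label{key}
(X-Y)^T(\dot X+\mathcal A(Y))\le\beta+C\varepsilon+C\|\PP(EY)\|\|e\|+(X-Y)^T\big(R-\theta\nabla\hat h(X)\big).
\end{equation}

Fix $r>0$, on which $C$ and $\beta$ may now depend, and put $\phi=\max\{D-r,0\}/t$. Take $Y=Q$ in \eqref{key}, and use $\frac12\frac{d}{dt}D^2=(X-Q)^T\dot X$ and \eqref{Rb}. This gives
\begin{equation}\label{phi}
t\dot\phi\le-\theta\,n^T\nabla\hat h(X)+C\varepsilon+\beta\qquad\text{where }D>r,
\end{equation}
while $\dot\phi=0$ almost everywhere else. In particular, $\dot\phi\le C(1+\|\Delta\|)/t+\beta$. Integration with $r=1$ bounds $D$ by the right-hand side of (i). The bounds on $x$, $w$ and $p$ follow from the definition of $X$ and \eqref{pb}.

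From now on assume the hypotheses of (ii). Then $\varepsilon=o(\theta)$ by Lemma \ref{L1}.

\emph{Step 3: two constants.} Let $h^*=\min_{\XX}h$ and $\Sigma=\{Y:\dist(Y,\Omega)=r\}$. On the compact, possibly empty, set $\Sigma\cap Z$ we have $\hat h>h^*$. So there is $\nu>0$ such that the compact set
\[
K=\{Y\in\Sigma:\hat h(Y)\le h^*+2\nu r\}
\]
is disjoint from $Z$. Let $Y\in K$ have projection $Y^0$ onto $\Omega$, and write $\bar Y=\Phi_t(Y)$. Then $\frac12\frac{d}{dt}\|\bar Y-Y^0\|^2\le-\|\bar Y_2\|^2$. If $\bar Y_2$ vanished on $[0,1]$, its equation would give $\PP(E\bar Y)=0$ and hence $Y\in Z$, which is false. Thus $\dist(\Phi_1(Y),\Omega)<r$. By compactness, there is $\mu>0$ with
\begin{equation}\label{mu}
\dist(\Phi_1(Y),\Omega)\le r-2\mu\qquad\text{for all }Y\in K.
\end{equation}

\emph{Step 4: descent at every distance.} When $D>r$, let $X'=Q+rn\in\Sigma$. If $X'\notin K$, convexity of $\hat h$ along the segment from $Q$ to $X$ gives
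\[
n^T\nabla\hat h(X)\ge(\hat h(X')-h^*)/r>2\nu.
\]
Let $\Psi(t)=\phi(t)+\int_t^\infty\beta(\varsigma)\varsigma^{-1}d\varsigma\ge0$, with $\beta$ taken from \eqref{phi}. For almost all large $t$,
\begin{equation}\label{Psi1}
\dot\Psi\le C\theta/t\ \text{ in all cases},\qquad \dot\Psi\le-\nu\theta/t\ \text{ if }D>r\text{ and }X'\notin K.
\end{equation}

Suppose instead that $D(t)>r$ and $X'(t)\in K$. For $\varsigma\in[t,t+1]$, put $Y(\varsigma)=\Phi_{\varsigma-t}(X'(t))$ and $\ell=\|X-Y\|$, so that $\ell(t)=D(t)-r$. The point $Y$ stays within distance $r$ of $\Omega$. Hence $D\le\ell+r$, and $\PP(EY)$ is bounded independently of $t$. By \eqref{Rb} and \eqref{key},
\[
\frac12\frac{d}{d\varsigma}\ell^2\le\frac{\ell^2}{\varsigma}+b\,(1+\ell),\qquad b:=C(\theta+\|e\|)+\beta .
\]
Therefore $\frac12\frac{d}{d\varsigma}(\ell/\varsigma)^2\le b/t^2+(b/t)(\ell/\varsigma)$. With $B=\int_t^{t+1}b$, the quadratic Gronwall inequality gives
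\[
\frac{\ell(t+1)}{t+1}\le\phi(t)+\frac{\sqrt{2B}+B}{t}.
\]
Here $B\to0$ as $t\to\infty$, and $D(t+1)-r\le\ell(t+1)-2\mu$ by \eqref{mu}. So, if $t$ is large and $D(t+1)>r$,
\begin{equation}\label{Psi2}
\Psi(t+1)\le\Psi(t)-\mu/t.
\end{equation}

Now let $t$ be large and let $D>r$ on $[t,t+2]$. We claim that some $t'\in[t+1,t+2]$ satisfies
\begin{equation}\label{Psi3}
\Psi(t')\le\Psi(t)-\nu\int_t^{t'}\frac{d\varsigma}{\varsigma\ln\varsigma}.
\end{equation}
If $X'\notin K$ throughout $[t,t+1]$, take $t'=t+1$ and use \eqref{Psi1}. Otherwise $X'(t'')\in K$ for some $t''\in[t,t+1]$, and we take $t'=t''+1$. Then \eqref{Psi1} and \eqref{Psi2} give
\[
\Psi(t')-\Psi(t)\le\frac{C\theta(t)}{t}-\frac{\mu}{t+1}\le-\frac{2\nu\theta(t)}{t},
\]
since $\theta\to0$. This proves \eqref{Psi3}.

\emph{Step 5: convergence.} Let $t_1$ be large and let $D>r$ on $(t_1,t_2]$. Apply \eqref{Psi3} repeatedly, starting at $t_1+1$. The uncovered part of $(t_1,t_2]$ has length at most $3$, and there we use the first bound in \eqref{Psi1}. We get
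\begin{equation}\label{Psi4}
0\le\Psi(t_2)\le\Psi(t_1)+\frac{C\theta(t_1)}{t_1}-\nu\int_{t_1}^{t_2}\frac{d\varsigma}{\varsigma\ln\varsigma}.
\end{equation}
The integral diverges as $t_2\to\infty$, so $D\le r$ at arbitrarily large times.

Given a large $t_2$ with $D(t_2)>r$, let $t_1$ be the last earlier time at which $D\le r$. Then $t_1\to\infty$ as $t_2\to\infty$, and $\Psi(t_1)\le t_1^{-1}\int_{t_1}^\infty\beta=o(1/t_1)$. If $t_2\ge2t_1$, the integral in \eqref{Psi4} is at least $\ln2/\ln(2t_1)$, which contradicts \eqref{Psi4}. Hence $t_2<2t_1$, and \eqref{Psi4} gives $D(t_2)-r\le2t_1\Psi(t_2)=o(1)$.

As $r$ is arbitrary, $D\to0$. Since $e\to0$, we obtain $w\to0$ and $\dist(x,\XX_h)\to0$. Consequently $s\to0$ and $y\to0$. Finally, $p\to0$ by \eqref{pb}, so $v=M^{-1}(p-2y+w)\to0$.
\end{proof}

Let $\mathcal R$ be the recession cone of $\XX$. Its lineality space $L=\mathcal R\cap(-\mathcal R)$ consists of $0$ and the directions of the lines contained in $\XX$. Define
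\[
\mathcal C=\Big\{c\in\R^N: c^Td+\sum_{i\in\mathcal S}|d_i|>0\ \text{ for all }d\in\mathcal R\setminus\{0\}\Big\}.
\]
We can now state the main theorem.

\begin{Theorem}\label{th1}
Let Assumptions \ref{A1}--\ref{A2} hold. Some strategy achieves Nash equilibrium seeking if and only if
\begin{equation}\label{cond}
\{d\in L: d_i=0\text{ for all }i\in\mathcal S\}=\{0\}.
\end{equation}
Hence the least number of position sensors is $\dim L$. If \eqref{cond} holds, then $\mathcal C$ is open and nonempty, and for almost every $c\in\mathcal C$ the strategy \eqref{filter}, \eqref{law1}, \eqref{sig1} achieves Nash equilibrium seeking for all masses. Furthermore:
\begin{enumerate}
\item[(a)] if $\XX$ is bounded, then \eqref{cond} holds with $\mathcal S=\emptyset$, and $\mathcal C=\R^N$;
\item[(b)] if the equilibrium is unique, or if $\mathcal S=\mathcal V$, then $c=0$ works.
\end{enumerate}
For these choices of $c$, if $\PP$ is locally Lipschitz, then also $u\to0$.
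\end{Theorem}

\begin{proof}
\emph{Necessity.} Let $d\in L\setminus\{0\}$ vanish on $\mathcal S$, and let $x^*\in\XX$. Since $\PP(x)^T(x-x^*-\lambda d)\ge0$ for all real $\lambda$, we have $\PP(x)^Td=0$ for all $x$. Monotonicity then gives
\[
\big(\PP(x+\lambda d)-\PP(x-\epsilon b)\big)^Tb\ge0\qquad\text{for all }b\in\R^N,\ \epsilon>0.
\]
Letting $\epsilon\to0$ shows that $\PP(x+\lambda d)=\PP(x)$. Thus, if $(x(t),v(t))$ is a closed-loop solution, so is $(x(t)+td,v(t)+d)$, with the same measurements and inputs. The two velocities cannot both tend to zero.

\emph{Choice of $c$.} The set $\mathcal C$ is convex, and it is open because the unit vectors of $\mathcal R$ form a compact set. By \eqref{cond}, the closed convex cone $\mathcal R_0=\{d\in\mathcal R:d_i=0,\ i\in\mathcal S\}$ contains no line. So some $\bar c$ satisfies $\bar c^Td>0$ on $\mathcal R_0\setminus\{0\}$. On the compact set of unit vectors $d\in\mathcal R$ with $\bar c^Td\le0$, the sum $\sum_{i\in\mathcal S}|d_i|$ is bounded away from zero. Hence $\epsilon\bar c\in\mathcal C$ for small $\epsilon>0$.

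For $c\in\mathcal C$, the sublevel sets of $h$ in $\XX$ are bounded. Otherwise, normalizing an unbounded sequence would give a unit vector $d\in\mathcal R$ with $c^Td+\sum_{i\in\mathcal S}|d_i|\le0$. So $\XX_h$ is nonempty and compact. The value $\min_{\XX}h$ is a finite concave function of $c\in\mathcal C$, and each point of $\XX_h$ is a supergradient of it. Such a function is differentiable almost everywhere \cite[Theorem 25.5]{Rock}, so $\XX_h$ is a singleton for almost every $c\in\mathcal C$.

In case (a), $\mathcal R=\{0\}$. In case (b), $\XX_h$ is a singleton for $c=0$, because either $\XX$ is a singleton or $h$ is strictly convex and coercive.

\emph{Sufficiency.} Let $\XX_h$ be a singleton, and apply Lemma \ref{L2} with $\Delta=0$. If $T<\infty$, part (i) bounds $x$, $w$ and $p$. Then $s$, $y$, $\rho$ and $v$ are bounded too, which contradicts maximality. So $T=\infty$, and part (ii) gives \eqref{goal}. If $\PP$ is locally Lipschitz, then $v\to0$ implies $\dot s\to0$ outside a null set. Lemma \ref{L1} gives $\dot y\to0$, and thus $u\to0$.

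Finally, \eqref{cond} says that the rows indexed by $\mathcal S$ of a basis matrix of $L$ have rank $\dim L$. The smallest such $\mathcal S$ has $\dim L$ elements.
\end{proof}

\subsection{A reduced-order, time-invariant Nash equilibrium seeking strategy}

The preceding strategy has four states per player, one of which is a clock. Under Assumption \ref{A3}, the two states of \eqref{filter} suffice. Take $s_i=\PP_i(x)$ and
\begin{equation}\label{law2}
u_i=-\rho_i^2(s_i-y_i)-\frac{s_i}{\rho_i}.
\end{equation}

To prepare for the network case, we again allow $s=\PP(x)+\Delta$ with $\Delta$ continuous. Set $t_0=0$, and translate $x^*$ to the origin. For this strategy, redefine $p=Mv+y$ and $\xi=Mx-e$. By \eqref{edot},
\begin{equation}\label{pxi}
\dot p_i=-s_i/\rho_i,\qquad M_i\dot x_i=p_i-y_i,\qquad\dot\xi_i=p_i-s_i+\delta_i .
\end{equation}

The gains of different players may evolve very differently, so we split the players into two groups. Let $\UU$ be the set of players with $\rho_i\to\infty$ as $t\to T$, and write $p_\UU=(p_i)_{i\in\UU}$.

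For $i\notin\UU$ we have $s_i\in L^2$, and then $y_i\in L^2$ by \eqref{edot}. In particular, $x_i$ and $p_i$ are bounded on $[0,\min\{1,T\})$. For $t\ge1$ and $\varsigma\in[t-1,t]$, \eqref{pxi} gives
\[
|M_ix_i(\varsigma)-M_ix_i(t)-(\varsigma-t)p_i(t)|^2\le C\int_{t-1}^t(s_i^2+y_i^2).
\]
The coefficients of an affine function are bounded by a multiple of its $L^2[-1,0]$ norm. Hence
\begin{equation}\label{obs}
x_i(t)^2+p_i(t)^2\le C\int_{t-1}^t(x_i^2+s_i^2+y_i^2),\qquad i\notin\UU,\quad 1\le t<T.
\end{equation}

For the other players, define $W_0=\sum_{i\in\UU}\alpha_i\xi_i^2/(2M_i)$. Then
\[
\dot W_0=\sum_{i\in\UU}\alpha_i\Big[\Big(x_i-\frac{e_i}{M_i}\Big)(p_i-s_i)+\frac{\xi_i\delta_i}{M_i}\Big].
\]
Assumption \ref{A3} yields
\[
-\sum_{i\in\UU}\alpha_ix_is_i\le-m\|x\|^2-\sum_{i\in\mathcal V}\alpha_ix_i\Delta_i+\sum_{i\notin\UU}\alpha_ix_is_i .
\]
By Young's inequality, Lemma \ref{L1} and $s_i\in L^2$ for $i\notin\UU$, we obtain
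\begin{equation}\label{W0}
\dot W_0\le-\frac m2\|x\|^2+C(\|p_\UU\|^2+\|\Delta\|^2)+\beta(1+W_0),\qquad W_0\le C\|x\|^2+\beta .
\end{equation}

\begin{Lemma}\label{L3}
In this setting, suppose that a $C^1$ function $W\ge W_0$ on $[0,T)$ satisfies, for some $a>0$,
\begin{equation}\label{W}
\dot W\le-a(W+\|x\|^2)+C\|p_\UU\|^2+\beta(1+W).
\end{equation}
\begin{enumerate}
\item[(i)] $W$, $x$ and $p$ are bounded.
\item[(ii)] If $T=\infty$ and $s$ is bounded, then $W$, $x$ and $p$ tend to zero.
\item[(iii)] If, moreover, $\|s\|^2\le C(W+\|x\|^2)$ for large $t$, then $W\in L^1$ and $\rho$ is bounded.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $i\in\UU$, put $q_i=p_i-\xi_i/\rho_i$. By \eqref{pxi},
\begin{equation}\label{q}
\dot q_i=-\frac{q_i}{\rho_i}+\frac{(\dot\rho_i-1)\xi_i}{\rho_i^2}-\frac{\delta_i}{\rho_i}.
\end{equation}

(i) Fix $t_1<T$. The kernel $\Lambda=\exp(-\int_\varsigma^t1/\rho_i)$ satisfies $\Lambda\le1$ and $\int_{t_1}^t\Lambda\rho_i^{-1}d\varsigma\le1$. Also, $\int_{t_1}^t\dot\rho_i/\rho_i^2\le1/\rho_i(t_1)$. Variation of constants in \eqref{q} therefore gives
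\[
|p_i(t)|\le C(t_1)+\frac{3}{\rho_i(t_1)}\max_{[t_1,t]}|\xi_i|.
\]
With $\bar W(t)=\max_{[t_1,t]}W$, it follows that $\|p_\UU(t)\|^2\le C(t_1)+\eta(t_1)\bar W(t)$, where $\eta(t_1)\to0$ as $t_1\to T$. By \eqref{W},
\[
\bar W(t)\le C(t_1)+\Big(\frac{C\eta(t_1)}{a}+\int_{t_1}^T\beta\Big)\bar W(t).
\]
The bracket is less than $1/2$ for $t_1$ close to $T$. So $W$ is bounded, and so are $p_i$ and $x_i$ for $i\in\UU$. Integrating \eqref{W} shows that $\int_{t-1}^t\|x\|^2$ is bounded, and \eqref{obs} covers the remaining players.

(ii) As $s$ is bounded, $\int^\infty1/\rho_i=\infty$, and $(\dot\rho_i-1)\xi_i/\rho_i\to0$ for $i\in\UU$. Applying \eqref{fact} to $\pm q_i$ gives $q_i\to0$, so $p_\UU\to0$. Then \eqref{W} and \eqref{fact} give $W\to0$, and hence $\int_{t-1}^t\|x\|^2\to0$. For $i\in\UU$ we get $M_ix_i=\xi_i+e_i\to0$. For $i\notin\UU$ we use \eqref{obs}.

(iii) Now $s\to0$. For $i\in\UU$ and $t$ so large that $s_i^2\le1/2$, \eqref{q} gives
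\[
\frac{d}{dt}(\rho_iq_i^2)=(s_i^2-2)q_i^2+\frac{2(s_i^2-1)q_i\xi_i}{\rho_i}-2q_i\delta_i\le-\frac{q_i^2}{2}+\frac{\xi_i^2}{\rho_i^2}+\beta .
\]
Thus, for large $t_1$,
\[
\int_{t_1}^tp_i^2\le C(t_1)+\frac{6}{\rho_i(t_1)^2}\int_{t_1}^t\xi_i^2.
\]
Insert this into the integral of \eqref{W}, and use $\xi_i^2\le CW$. For large $t_1$, the last term is absorbed by $\frac a2\int_{t_1}^tW$. Hence $W+\|x\|^2\in L^1$. So $s\in L^2$, and $\rho$ is bounded.
\end{proof}

\begin{Theorem}\label{th2}
Let Assumptions \ref{A1} and \ref{A3} hold. Then \eqref{filter}, \eqref{law2} with $s_i=\PP_i(x)$ achieves Nash equilibrium seeking for all masses, without any position measurement. If $\PP$ is Lipschitz near $x^*$, then each $\rho_i$ has a finite limit and $u\to0$.
\end{Theorem}

\begin{proof}
As $\Delta=0$, \eqref{W0} implies \eqref{W} for $W=W_0$. By Lemma \ref{L3}(i), $x$ and $p$ are bounded, and hence so are $s$, $y$, $v$ and $\dot\rho$. Thus $T=\infty$. By part (ii), $x\to0$ and $p\to0$. Then $s\to0$, $y\to0$ and $v=M^{-1}(p-y)\to0$. If $\PP$ is Lipschitz near $x^*$, part (iii) bounds the nondecreasing functions $\rho_i$, and \eqref{law2} gives $u\to0$.
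\end{proof}

\section{Extensions to games under directed communication networks}\label{sec4}

We now suppose that the gradients are not measured. Player $i$ knows the function $\PP_i$, measures $G_ix$ for a known matrix $G_i$, and receives messages from the players $j$ with $a_{ij}>0$, where $[a_{ij}]$ is the nonnegative adjacency matrix of a digraph. The matrix $G_i$ may describe absolute or relative positions, and it may be zero. \emph{Distributed Nash equilibrium seeking} means achieving \eqref{goal} with this information.

\begin{Assumption}\label{A4}
The digraph is strongly connected, and $\PP$ is globally Lipschitz.
\end{Assumption}

The sensor condition for this setting is
\begin{equation}\label{cond2}
\textstyle\bigcap_{i\in\mathcal V}\ker G_i=\{0\}.
\end{equation}
Player $i$ keeps an estimate $z_i=[z_{i1},\dots,z_{iN}]^T$ of $x$ and computes
\begin{equation}\label{sigma}
\sigma_i=\sum_ja_{ij}(z_i-z_j)+G_i^T(G_iz_i-G_ix).
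\end{equation}
This is the usual correction term of a distributed observer \cite{Kim}. For $0$--$1$ weights and $G_i=\diag(a_{i1},\dots,a_{iN})$, it is the term used in \cite{YeHu,YYY}, and \eqref{cond2} then holds on every connected graph with $N\ge2$.

Put $\tilde z=z-\mathbf 1_N\otimes x$. Then $\sigma=\mathcal H\tilde z$, where $\mathcal H=\mathcal L\otimes I+\diag(G_i^TG_i)$ and $\mathcal L$ is the Laplacian. By strong connectivity, $\pi^T\mathcal L=0$ for some vector $\pi$ with positive entries. With $\Pi=\diag(\pi_i)\otimes I$, condition \eqref{cond2} gives $\lambda>0$ such that
\begin{equation}\label{PH}
\tilde z^T\Pi\mathcal H\tilde z=\frac12\sum_{i,j}\pi_ia_{ij}\|\tilde z_i-\tilde z_j\|^2+\sum_i\pi_i\|G_i\tilde z_i\|^2\ge\lambda\|\tilde z\|^2
\end{equation}
for all $\tilde z$. Indeed, the form vanishes only if all $\tilde z_i$ equal one vector of $\bigcap_i\ker G_i$.

\subsection{A clock-based distributed strategy}

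Use \eqref{filter} and \eqref{law1} with
\begin{equation}\label{net1}
s_i=\PP_i(z_i)+\frac{z_{ii}}{\sqrt{1+z_{ii}^2}\,\ln\tau_i},\qquad\dot z_i=-\tau_i^2\sigma_i .
\end{equation}

\begin{Theorem}\label{th3}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold. Distributed Nash equilibrium seeking is possible if and only if \eqref{cond2} holds. In that case, \eqref{filter}, \eqref{law1}, \eqref{net1} achieves it for all masses.
\end{Theorem}

\begin{proof}
If $d\neq0$ lies in every $\ker G_i$, then $x(t)$ and $x(t)+td$ produce the same measurements. Necessity follows as in Theorem \ref{th1}, for any game.

For sufficiency, take $h(x)=\sum_{i\in\mathcal V}\sqrt{1+x_i^2}$, so that $\XX_h$ is a singleton. Lemma \ref{L2} applies with $\|\Delta\|\le C\|\tilde z\|$. Let $\zeta(t)=1+\max_{[t_0,t]}\|\tilde z\|$. By part (i) of that lemma, $x$, $w$ and $p$ are bounded by $C\zeta(t)\,t\ln t$. The same bound holds for $s$ by Assumption \ref{A4}, for $y$ by Lemma \ref{L1}, and hence for $v$. Now
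\[
\dot{\tilde z}=-(\diag(\tau_i^2)\otimes I)\mathcal H\tilde z-\mathbf 1_N\otimes v .
\]
If $T<\infty$, then $\|\dot{\tilde z}\|\le C\zeta$. Gronwall's inequality then bounds $\zeta$, and with it all states. Thus $T=\infty$.

Let $\omega=(\tilde z^T\Pi\tilde z)^{1/2}$. Since $\tau_i/t\to1$, \eqref{PH} gives $a>0$ such that, for almost all large $t$,
\begin{equation}\label{omega}
\dot\omega\le-at^2\Big(\omega-C\zeta\frac{\ln t}{t}\Big).
\end{equation}
For large $t_1$ and $t\ge t_1$, this yields $\zeta(t)\le C(t_1)+C\zeta(t)\ln t_1/t_1$. Hence $\zeta$ is bounded. A sufficiently large multiple of $\ln t/t$ is then a supersolution of \eqref{omega} for large $t$, so $\|\tilde z\|=O(\ln t/t)=o(\theta)$. Lemma \ref{L2}(ii) completes the proof.
\end{proof}

\subsection{A time-invariant distributed strategy with bounded gains}

The consensus gain in \eqref{net1} grows without bound. This can be avoided under Assumption \ref{A3}. Use \eqref{filter} and \eqref{law2} with
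\begin{equation}\label{net2}
s_i=\PP_i(z_i),\qquad\dot z_i=-(k_i+\|\sigma_i\|^2)\sigma_i,\qquad\dot k_i=\|\sigma_i\|^2,\qquad k_i(0)>0.
\end{equation}
The form of this gain, and of the function $V$ below, follows \cite{YeDingXu}.

\begin{Theorem}\label{th4}
Let Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold. Distributed Nash equilibrium seeking is possible if and only if \eqref{cond2} holds. In that case, \eqref{filter}, \eqref{law2}, \eqref{net2} achieves it for all masses. Moreover, $z_i\to x^*$, $u\to0$, and all $\rho_i$ and $k_i$ have finite limits.
\end{Theorem}

\begin{proof}
Necessity was shown in the proof of Theorem \ref{th3}. For sufficiency, translate $x^*$ to the origin. We construct a function satisfying \eqref{W}. As $\mathcal H$ is invertible by \eqref{PH}, Assumption \ref{A4} gives
\begin{equation}\label{sb}
\|\Delta\|\le C\|\sigma\|,\qquad\|s\|\le C(\|x\|+\|\sigma\|).
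\end{equation}
Put
\[
\psi_i=(k_i+\|\sigma_i\|^2)\sigma_i,\qquad V=\sum_i\pi_i\Big(k_i\|\sigma_i\|^2+\frac12\|\sigma_i\|^4\Big).
\]
Since $k_i\ge k_i(0)$, we have $\|\sigma\|^2\le CV$ and $V\le C\|\psi\|^2$. From $\dot\sigma=-\mathcal H(\psi+\mathbf 1_N\otimes v)$, $\|\sigma_i\|^4\le\|\psi_i\|\|\sigma_i\|$ and \eqref{PH},
\[
\dot V=2\psi^T\Pi\dot\sigma+\sum_i\pi_i\|\sigma_i\|^4\le-\lambda\|\psi\|^2+C(\|v\|^2+\|\sigma\|^2).
\]

Extend $x$ by $x(0)$ to negative times, and let
\[
J_0(t)=\int_{t-1}^t\|x(\varsigma)\|^2d\varsigma,\qquad J_1(t)=\int_{t-1}^t(\varsigma-t+1)\|x(\varsigma)\|^2d\varsigma .
\]
Then $J_1\le J_0$ and $\dot J_1=\|x\|^2-J_0$. By \eqref{pxi} and \eqref{obs},
\[
\|v\|^2\le C(\|y\|^2+\|p_\UU\|^2+J_0)+\beta.
\]
Let $V_1=V+\kappa(J_1+\sum_iy_i^2/\rho_i^2)$ and $F=\lambda\|\psi\|^2+\|y\|^2+J_0$. For a large constant $\kappa$, \eqref{edot} and \eqref{sb} give
\[
\dot V_1\le-F+C(\|x\|^2+\|\sigma\|^2+\|p_\UU\|^2)+\beta,\qquad V_1\le CF .
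\]
Set $W=W_0+\gamma V_1$. For small $\gamma>0$, \eqref{W0} and \eqref{sb} give
\[
\dot W\le-\frac m4\|x\|^2-\gamma F+C(\|\sigma\|^2+\|p_\UU\|^2)+\beta(1+W).
\]
For any $\bar k>0$,
\[
\|\sigma_i\|^2\le\bar k^{-2}\|\psi_i\|^2+\dot k_i\mathbf 1_{\{k_i\le\bar k\}},
\]
and the last term has integral at most $\bar k$. Choosing $\bar k$ large bounds the term $C\|\sigma\|^2$ by $\gamma F/2+\beta$. Since $W\le C(\|x\|^2+F)+\beta$, we obtain \eqref{W}.

By Lemma \ref{L3}(i), $x$, $p$ and $\sigma$ are bounded. So are $z$, $s$, $y$, $v$, $\dot\rho$ and $\dot k$, and hence $T=\infty$. Parts (ii) and (iii) apply by \eqref{sb}. They show that $x$, $p$ and $\sigma$ tend to zero, that $\rho$ is bounded, and that $\sigma\in L^2$. Thus $k$ is bounded, and $z$, $s$, $y$, $v$ and $u$ tend to zero.
\end{proof}

\section{Illustrative examples}\label{sec5}

The following examples are worked out analytically.

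\subsection{Games with measured gradients}

Let $\PP(x)=Ax+b$, where $A+A^T$ is positive semidefinite and $b$ is in the range of $A$. Then $L=\ker A$, so exactly $\dim\ker A$ position sensors are needed. The zero-sum game $f_1=-f_2=x_1x_2$ therefore needs none, and $c=0$ works. If $A$ is the Laplacian of a connected undirected graph, as in a formation game, one sensor is necessary, and it is sufficient wherever it is placed. Neither game is strongly monotone.

Next, let $f_1=f_2=\frac12(x_1-x_2)^2+\frac12\min\{x_1+x_2,0\}^2$. The equilibrium set is the half-line $\{(a,a):a\ge0\}$, and players who coast along it observe zero gradients forever. Nevertheless $L=\{0\}$, so no position sensor is needed. Every bias with $c_1+c_2>0$ gives $\XX_h=\{0\}$ and brings the players to rest at the origin. The bias cannot be omitted here: with $c=0$, $\mathcal S=\emptyset$ and $y=w=0$, the motion $x=(t,t)$ solves the closed loop.

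\subsection{Games on networks}

Suppose that one player measures its absolute position, and that each difference $x_i-x_j$ along the edges of a spanning tree is measured by some player. Then \eqref{cond2} holds, so Theorems \ref{th3}--\ref{th4} apply under their assumptions. By contrast, the distributed strategies of \cite{YYY} require every player to measure its own position. If the single absolute measurement is removed, then $\mathbf 1_N$ lies in every $\ker G_i$, and no strategy succeeds.

\section{Conclusions}\label{sec6}

For continuous monotone games with an equilibrium and measured gradients, second-order players of unknown mass need no velocity sensors, and they need position sensors only to detect motion along lines of equilibria. Under weighted restricted strong monotonicity, two controller states per player suffice. For globally Lipschitz games of either class on strongly connected digraphs, with computed gradients, joint injectivity of the position sensors is the exact requirement.

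No convergence rate is proven here, whereas the tuned filter-based strategy of \cite{YYY} converges exponentially under its stronger hypotheses. The gains $\rho_i$ of the clock-based strategies are not shown to be bounded, and persistent noise can make adaptive gains drift. Rates, noisy measurements, and the removal of the Lipschitz condition on networks are left for future work.

\end{document}
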